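# MaxInfoRL needs both temperatures: tight regret for Boltzmann exploration with an information gain bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxInfoRL explores with two bonuses, policy entropy and information gain, each with its own temperature. Information gain already directs the agent to what it does not know, so it is unclear what the entropy adds. In this work, we answer this question for kernelized bandits with horizon $T$ and maximum information gain $\Gamma$. We give a temperature schedule under which MaxInfoRL has regret $\tilde O(\Gamma^{3/4}\sqrt T)$, improving on the $\tilde O(\Gamma\sqrt T)$ guarantee of GP-UCB. We show that no tuning rule improves the exponent $3/4$, even one that sees all the data and knows the reward function. Without entropy, the best attainable exponent is $1$. The entropy bonus therefore has a role of its own: it limits the bias that adaptive sampling puts into the posterior mean.

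## 1 Introduction

Sukhija et al. (2024) introduced MaxInfoRL, which adds an information gain bonus to Boltzmann exploration and performs strongly on continuous control benchmarks. Its policy has an entropy temperature $\alpha_1$ and an information temperature $\alpha_2$, and both are tuned automatically. The authors allow $\alpha_1=0$ and report good results without action noise. Their regret bound covers an $\epsilon$-greedy variant, and not the Boltzmann policy itself.

This suggests a question. *Once exploration is directed by information gain, is the entropy bonus of any use, and how much can tuning the two temperatures achieve?*

In an optimistic analysis, entropy appears only as a cost. Such an analysis also pays a factor $\sqrt\Gamma$ in its confidence intervals, because the actions depend on the observation noise. We show that entropy weakens this dependence and reduces the factor to $\Gamma^{1/4}$.

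**Contributions**

1. We give a schedule under which MaxInfoRL has regret $\tilde O(\Gamma^{3/4}\sqrt T)$ for every kernel on a finite action set. To our knowledge, this is the first general frequentist bound below $\Gamma\sqrt T$ for an index or softmax rule computed from one posterior fitted to all the data.
2. We construct an instance on which every tuning rule has regret $\tilde\Omega(\Gamma^{3/4}\sqrt T)$.
3. With one parameter changed, the same construction gives $\tilde\Omega(\Gamma\sqrt T)$ when $\alpha_1=0$. The improvement therefore requires the entropy bonus.

## 2 Background

### 2.1 Problem Setting

Let $\mathcal X$ be a set of $K$ actions and let $T\ge3$. The agent uses a Gaussian process model with prior mean $\mu_0$, a kernel satisfying $k(x,x)\le1$, and unit noise variance. The reward function $f:\mathcal X\to[-1,1]$ satisfies $\|f-\mu_0\|_k\le B$.

In round $t$ the agent plays $x_t$ and observes $f(x_t)+w_t$, where $w_t$ is $1$-sub-Gaussian given the past and $x_t$. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The notation $\tilde O,\tilde\Omega$ hides powers of $L=\log(eKT)$.

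We also write $x\in\mathbb R^K$ for the feature vector of an action. Thus $\|x\|\le1$ and $f(x)=\mu_0(x)+\langle\theta,x\rangle$ with $\|\theta\|\le B$. Let $V_t=\mathrm{Id}+\sum_{s\le t}x_sx_s^\top$ and $S_t=\sum_{s\le t}x_sw_s$. The posterior mean, variance and information gain satisfy

$$\mu_t(x)-f(x)=\langle x,V_t^{-1}(S_t-\theta)\rangle,\qquad \sigma_t^2(x)=x^\top V_t^{-1}x,\qquad I_t(x)=\log(1+\sigma_t^2(x)).\tag{1}$$

Note that $\sigma_t^2/2\le I_t\le\sigma_t^2$. We let $\Gamma\ge1$ be any upper bound on $\log\det V_T=\sum_{t<T}I_t(x_{t+1})$ over all action sequences.

### 2.2 Boltzmann exploration with information gain

With a single state, the policy update of Sukhija et al. (2024, Section 3.2) maximizes $\mathbb E_\pi[\mu_t-\alpha_1\log\pi+\alpha_2I_t]$. Its solution is

$$x_{t+1}\sim\pi_t,\qquad \pi_t(x)\propto\exp\Big(\frac{\mu_t(x)+\alpha_{2,t}I_t(x)}{\alpha_{1,t}}\Big).\tag{2}$$

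We include two limits. If $\alpha_{1,t}=0$, the agent maximizes the numerator. If $\alpha_{2,t}=\infty$, it maximizes $I_t$, which is uncertainty sampling.

A *tuning rule* is any way of choosing $\alpha_{1,t}\in[0,\infty)$ and $\alpha_{2,t}\in[0,\infty]$ before round $t+1$. It may be randomized, and it may depend on the history and on $f$. This covers the auto-tuning procedure of MaxInfoRL, any running rescaling of the bonus, and the $\epsilon$-greedy variant.

## 3 Annealed MaxInfoRL

We first recall what optimism gives without entropy, and then present the schedule that improves on it.

### 3.1 Exploring with information gain alone

By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-\delta$,

$$\|S_t\|^2_{V_t^{-1}}\le\Gamma+2\log(1/\delta)\quad\text{for all }t\le T.\tag{3}$$

Hence $|\mu_t-f|\le\beta\sigma_t$ with $\beta=B+\sqrt{\Gamma+2\log(1/\delta)}$. Take $\alpha_1=0$ and $\alpha_2=\beta\sqrt{T/\Gamma}$. Since $\beta\sigma_t\le\alpha_2I_t+\beta^2/(2\alpha_2)$, round $t+1$ has regret at most $2\alpha_2I_t(x_{t+1})+\beta^2/\alpha_2$. Summing gives

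$$R_T\le3\beta\sqrt{\Gamma T}=\tilde O\big((B+\Gamma^{1/2})\sqrt{\Gamma T}\big).$$

This is also the rate of GP-UCB (Chowdhury & Gopalan, 2017).

### 3.2 Exploring with both bonuses

Let $\Lambda=L^C$ for a large absolute constant $C$, and set

$$\varepsilon=\Lambda^{-2}(B+\Gamma^{1/4})^{-1},\qquad t_0=\lceil\Gamma/\varepsilon^2\rceil.$$

For $t<t_0$ take $\alpha_{2,t}=\infty$, breaking ties in a fixed order. For $t\ge t_0$ take

$$\alpha_{2,t}=\frac1\varepsilon\sqrt{\frac T\Gamma}\Big(\frac Tt\Big)^{1/L},\qquad \alpha_{1,t}=\frac\Gamma t\,\alpha_{2,t}.\tag{4}$$

The information temperature is constant up to a factor $e$, and the entropy temperature decays like $1/t$.

**Theorem 3.1 (Regret of annealed MaxInfoRL).** *Under this schedule, with probability at least $1-1/T$,*

$$R_T\le\Lambda^3(B+\Gamma^{1/4})\sqrt{\Gamma T}.$$

*Moreover, there are deterministic matrices $\bar V_t$ such that, on the same event, for all $t_0\le t<T$ and all $x$,*

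$$\tfrac12\bar V_t\preceq V_t\preceq\tfrac32\bar V_t,\qquad|\mu_t(x)-f(x)|\le\Lambda(B+\Gamma^{1/4})\,\sigma_t(x).$$

The proof is in Appendix A.

**Where the exponent comes from.** Informally, the schedule lets observation noise change the logits in (2) by about $\varepsilon$, at a cost of $\sqrt{\Gamma T}/\varepsilon$ in regret. The design then responds to the noise in about $\Gamma$ directions, which biases the posterior mean by up to $\varepsilon\sqrt\Gamma$ standard deviations. This bias changes the logits again, by $\varepsilon^2\sqrt\Gamma$. The feedback stays small when $\varepsilon\ll\Gamma^{-1/4}$.

**Kernels with polynomial eigendecay.** Suppose $B=O(1)$ and the kernel $k/\rho$ has $\Gamma=\tilde O((T/\rho)^q)$ for $1\le\rho\le T$, where $0<q<1$. Rescaling the kernel multiplies $B$ by $\sqrt\rho$. With $\rho=T^{q/(2+q)}$, Theorem 3.1 gives

$$R_T=\tilde O\big(T^{\frac12+\frac{3q}{4+2q}}\big).$$

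For every such $q$, this improves the exponent $\frac12+\frac q{1+q}$ that Whitehouse et al. (2023) obtain for GP-UCB by the same rescaling.

## 4 Lower Bounds

**Theorem 4.1 (Limits of tuning).** *There is an absolute constant $C$ with the following property. Let $(\log T)^C\le d\le T^{1/4}$ and $p\in\{3/2,2\}$. There is an instance with standard Gaussian noise, $B=1$, $|\mu_0|\le1$, $\Gamma\le d(\log T)^C$ and $\log K\le(\log T)^C$ on which*

$$\Pr\Big(R_T\ge d^{p/2}\sqrt T\,(\log T)^{-C}\Big)\ge1-\frac1T.$$

*For $p=3/2$ this holds for every tuning rule. For $p=2$ it holds for every tuning rule with $\alpha_{1,t}\equiv0$.*

The proof is in Appendix B.

**Can auto-tuning beat the fixed schedule?** In the worst case it can gain only logarithmic factors. The case $p=3/2$ matches Theorem 3.1, and one instance works for all rules.

**Can the entropy bonus be dropped?** Dropping it costs a factor $\Gamma^{1/4}$. The case $p=2$ matches Section 3.1.

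**Why does knowing $f$ not help?** The optimal action is never played until the regret is already large. Before the agent can reach it, the agent must sample other uncertain actions that come in pairs of opposite sign. It favors the sign that has been lucky so far, and this biases the estimate of the optimal action downward. Temperatures high enough to stop this favoritism incur the stated regret themselves.

## 5 Related Works

**Boltzmann and intrinsic exploration.** Cesa-Bianchi et al. (2017) show that plain Boltzmann exploration with a monotone schedule is suboptimal. K-learning (O'Donoghue, 2021) combines entropy with a variance bonus and has Bayesian guarantees in tabular problems. Lee & Oh (2025) analyze an inverse-count bonus in tabular problems, and Section 3.1 follows their idea of approximate optimism. Sukhija et al. (2025) bound the regret of a model-based relative of MaxInfoRL through optimism.

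**Kernelized bandits.** Algorithms that split the data or fix their design in batches attain $\tilde O(\sqrt{\Gamma T})$ (Valko et al., 2013; Camilleri et al., 2021). Theorem 3.1 does not reach that rate, and Theorem 4.1 shows that MaxInfoRL cannot. Wang & Zhang (2023) and Xu (2026) prove lower bounds for GP-UCB with large prescribed exploration parameters, whereas ours allows any temperatures. Jin (2026) finds the rate $d^{3/4}\sqrt T$ for linear bandits whose action sets are chosen adaptively by an adversary. Here the action set is fixed, and the exponent is a property of the policy (2).

**Bias of adaptively collected data.** The factor $\sqrt\Gamma$ in confidence widths is necessary for general adaptive designs (Lattimore, 2023; Hu & Simchi-Levi, 2026). Our lower bound borrows from Lattimore (2023) and Hamidi & Bayati (2020) the idea of adding many small biases in one direction. The new step is to make a fixed action set produce this bias under every tuning rule.

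Comparing the design with a deterministic matrix goes back to Lai & Wei (1982). Liu et al. (2026) study the limiting design of LinUCB in fixed dimension. Randomization and regularization have been used to reduce bias or permit inference (Neel & Roth, 2018; Praharaj & Khamaru, 2025). Theorem 3.1 gives a finite-time comparison whose dependence on $\Gamma$ is strong enough to lower the regret.

## 6 Conclusion

We determined the worst-case regret of optimally tuned MaxInfoRL in kernelized bandits, up to logarithmic factors. It is $\Gamma^{3/4}\sqrt T$ with both bonuses and $\Gamma\sqrt T$ without entropy.

The results have limitations. The schedule uses $T$, $\Gamma$ and $B$, and its logarithmic factors are not optimized. The lower bound needs $d\le T^{1/4}$, a nonzero prior mean, and quasi-polynomially many copies of one action. It is a worst case over kernels, so particular kernels may allow smaller regret. We treat exact posteriors and run no experiments. Whether the same separation holds in MDPs remains open.

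## A Proof of Theorem 3.1

Here $u\lesssim v$ means $u\le L^cv$ for an absolute constant $c$ that does not depend on the exponent $C$ in $\Lambda=L^C$. We take $C$ large enough that $\Lambda$ dominates the finitely many such factors below.

Put $a_t=1/\alpha_{1,t}$, $c_t=t/\Gamma$, $\eta_t=c_t^{-1/2}$ and $\Delta(x)=\max f-f(x)$. For $t_0\le t\le T$,

$$\eta_t\le\varepsilon,\qquad a_t\eta_t\le\varepsilon,\qquad a_t\ge\frac{\varepsilon t}{e\sqrt{\Gamma T}},\qquad\max\{\varepsilon,\ \varepsilon B,\ \varepsilon^2\sqrt\Gamma\}\le\Lambda^{-2}.\tag{5}$$

The initial phase costs at most $2\min\{t_0,T\}\le3\sqrt{\Gamma T}/\varepsilon$. We may therefore assume $t_0<T$. Unless stated otherwise, time indices range over $[t_0,T)$.

### A.1 A noise-free reference run

Start from the deterministic matrix $\bar V_{t_0}=V_{t_0}$. Define $\bar\sigma_t$ and $\bar I_t$ from $\bar V_t$ as in (1), and let

$$\bar\pi_t\propto\exp(c_t\bar I_t-a_t\Delta),\qquad\bar A_t=\mathbb E_{\bar\pi_t}[xx^\top],\qquad\bar V_{t+1}=\bar V_t+\bar A_t.$$

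Write $m_t(x)=L+a_t\Delta(x)$.

**Lemma A.1.**

*(a) For all $t$ and $x$, $c_t\bar\sigma_t^2(x)\le48m_t(x)$ and $\bar\pi_t(x)\le\exp\big(24L-a_t\Delta(x)/(2L)\big)$.*

*(b) There are $\omega_t\in[1/t,1]$ with $\bar A_t\preceq\omega_t\bar V_t$ and $\sum_t\omega_t\lesssim1$.*

*Proof.* After $n\le T$ rounds of uncertainty sampling, every action has information gain at most $\Gamma/n$. Let $V'$ be the design after $T$ such rounds. By monotonicity and concavity of $\log\det$,

$$\log\det\bar V_T\le\log\det V'+\operatorname{tr}\big(V'^{-1}(\bar V_T-\mathrm{Id})\big)\le3\Gamma.$$

Also $\mathbb E_{\bar\pi_t}\bar I_t\le\log(1+\operatorname{tr}\bar V_t^{-1}\bar A_t)\le\log\det\bar V_{t+1}-\log\det\bar V_t$. Hence $\sum_t\mathbb E_{\bar\pi_t}\bar I_t\le3\Gamma$.

Let $U_t=\bar I_t-\Delta/\alpha_{2,t}$ and $F_t=c_t^{-1}\log\sum_xe^{c_tU_t(x)}$. Both are nonincreasing in $t$, and

$$0\le\max U_t\le F_t\le\mathbb E_{\bar\pi_t}\bar I_t+L/c_t.$$

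If $t<2t_0$, then $c_t\bar I_t\le2$. If $t\ge2t_0$, averaging the last bound over the times in $[t/2,t]$ gives $c_tF_t\le6+2L$. In both cases $c_tF_t\le8L$.

(a) For $t\ge2t_0$ and $s=\lfloor t/2\rfloor$ we have $\bar I_t\le\bar I_s\le F_s+\Delta/\alpha_{2,s}$. Since $2^{-1/L}\le1-1/(2L)$,

$$c_t\bar I_t\le24L+\big(1-\tfrac1{2L}\big)a_t\Delta.$$

This also holds for $t<2t_0$. Both claims follow, the second because $F_t\ge0$.

(b) Let $\delta_t=c_t(F_t-F_{t+1})\ge0$ for $t<T-1$. Summation by parts gives $\sum\delta_t\le8L+\sum8L/t\lesssim1$. Since $U_{t+1}\le F_{t+1}$,

$$\log\bar\pi_{t+1}\le c_t(U_{t+1}-F_{t+1})\le\log\bar\pi_t+\delta_t.$$

Thus $\bar A_{t+1}\preceq e^{\delta_t}\bar A_t$.

Set $\nu_{t_0}=1$ and $\nu_{t+1}=e^{\delta_t}\nu_t/(1+\nu_t)$. If $\bar A_t\preceq\nu_t\bar V_t$, then $\bar V_{t+1}\succeq(1+1/\nu_t)\bar A_t\succeq\bar A_{t+1}/\nu_{t+1}$. By induction, $\bar A_t\preceq\nu_t\bar V_t$ for all $t$. Moreover $1/\nu_{t+1}\le1+1/\nu_t$, so $\nu_t\ge1/t$. Telescoping gives

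$$\sum_{t<T-1}\log(1+\nu_t)\le\sum\delta_t+\log T.$$

Take $\omega_t=\min\{1,\nu_t\}$, which is at most $2\log(1+\nu_t)$. ∎

### A.2 The first-order response to noise

The actual policy is $\pi_t\propto\bar\pi_te^{h_t}$, where

$$h_t=a_t(\mu_t-f)+c_t(I_t-\bar I_t).$$

Let $\mathcal X_t=\{x:a_t\Delta(x)\le120L^2\}$. Let $p_t$ and $q_t$ be $\bar\pi_t$ and $\pi_t$ conditioned on $\mathcal X_t$. Let $\tau$ be the first $t$ at which $|h_t(x)|>m_t(x)/(121L^2)$ for some $x$, with $\tau=T$ if there is none.

By Lemma A.1(a), $\bar\pi_t(\mathcal X_t^c)\le T^{-4}$. For $t<\tau$ we have $|h_t|\le1$ on $\mathcal X_t$ and $\bar\pi_te^{h_t}\le e^{-5L}$ outside it. Hence $q_t\le e^2p_t$ and $\pi_t(\mathcal X_t^c)\le T^{-4}$.

Put $W_t=\bar V_t^{-1/2}$. For a symmetric matrix $E$, let $\|E\|_t$ and $\|E\|_{t,\mathrm{op}}$ be the Frobenius and operator norms of $W_tEW_t$. Both are nonincreasing in $t$. For a function $h$, let $|h|_t$ be its norm in $L^2(p_t)$. Define the deterministic linear maps

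$$\mathcal M_th=\mathbb E_{p_t}\big[(h-\mathbb E_{p_t}h)\,xx^\top\big],\qquad(\mathcal Q_tE)(x)=c_t\,x^\top\bar V_t^{-1}E\bar V_t^{-1}x.$$

Finally, let $\kappa_t=\sqrt{\omega_t}/\eta_t\ge\Gamma^{-1/2}$.

**Lemma A.2.** *For all functions $h$, symmetric matrices $E$ and vectors $v$:*

*(i) $\|\mathbb E_{p_t}[h\,xx^\top]\|_t\lesssim(\omega_t/\kappa_t)|h|_t$, and the same bound holds for $\mathcal M_th$.*

*(ii) $|\mathcal Q_tE|_t\lesssim\kappa_t\|E\|_t$ and $|a_t\langle v,\cdot\rangle|_t\lesssim\kappa_t\varepsilon\|v\|_{\bar V_t}$.*

*(iii) $|\mathcal Q_tE(x)|\lesssim m_t(x)\|E\|_{t,\mathrm{op}}$ and $a_t\bar\sigma_t(x)\lesssim\varepsilon m_t(x)$ for all $x$.*

*(iv) $\|E-\mathcal M_t\mathcal Q_tE\|_{t+1}\le\|E\|_t$.*

*Proof.* Write $\tilde x=W_tx$. By Lemma A.1, $\|\tilde x\|\lesssim\eta_t$ on $\mathcal X_t$ and $\mathbb E_{p_t}\tilde x\tilde x^\top\preceq2\omega_t\mathrm{Id}$. So for symmetric $D$,

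$$\mathbb E_{p_t}(\tilde x^\top D\tilde x)^2\le\mathbb E_{p_t}\|\tilde x\|^2\|D\tilde x\|^2\lesssim\eta_t^2\omega_t\|D\|_F^2.\tag{6}$$

This gives the first part of (ii), and (i) by duality. The rest of (ii) and (iii) follow from Lemma A.1 and (5).

In the coordinates $D=W_tEW_t$, the map $\mathcal M_t\mathcal Q_t$ is $c_t$ times the covariance operator of the random matrix $\tilde x\tilde x^\top$. It is positive semidefinite with norm $\lesssim c_t\eta_t^4\le\varepsilon^2$, so its norm is at most $1$. This gives (iv). ∎

Let $\zeta_{t+1}=x_{t+1}$ if $t<\tau$ and $x_{t+1}\in\mathcal X_t$, and let $\zeta_{t+1}=0$ otherwise. Define

$$\xi_{t+1}=\zeta_{t+1}\zeta_{t+1}^\top-\mathbb E[\zeta_{t+1}\zeta_{t+1}^\top\mid\text{past}],\qquad N_t=\sum_{s<t}\xi_{s+1},$$

$$\tilde S_t=S_{t_0}+\sum_{s<t}\zeta_{s+1}w_{s+1},\qquad g_t=\bar V_t^{-1}\tilde S_t.$$

The first-order responses of the logits and the design are defined by $E'_{t_0}=0$ and

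$$h'_t=a_t\langle g_t,\cdot\rangle-\mathcal Q_tE'_t,\qquad E'_{t+1}=E'_t+\mathcal M_th'_t+\xi_{t+1}.\tag{7}$$

**Lemma A.3.** *With probability at least $1-1/T$, we have $x_{t+1}\in\mathcal X_t$ for all $t<\tau$, and for all $t$ and $x$:*

*(a) $|\langle g_t,x\rangle|\lesssim\bar\sigma_t(x)$ and $\|S_t\|^2_{V_t^{-1}}\lesssim\Gamma$.*

*(b) $\|N_t\|_{t,\mathrm{op}}\lesssim\varepsilon$.*

*(c) $\max_{\mathcal X_t}|h'_t|\lesssim\varepsilon$ and $\|E'_t\|_{t,\mathrm{op}}\lesssim\varepsilon$.*

*Proof.* The first claim fails with probability at most $T^{-3}$. The bound on $S_t$ is (3) with $\delta=1/(2T)$.

We use Freedman's inequality (Tropp, 2011) in the following form. Suppose a scalar or symmetric $K\times K$ martingale has increments of norm at most $b$ and predictable variation of norm at most $u$. Then its norm is $\lesssim\sqrt u+b$, except with probability $e^{-10L}$. The scalar bound also holds for increments $cw$, with $|c|\le b$ and $w$ conditionally $1$-sub-Gaussian, when $u$ bounds the sum of the conditional means of $c^2$. Indeed, $\mathbb Ee^{\lambda cw}\le1+\lambda^2\mathbb Ec^2$ for $|\lambda|\le1/b$. We use these bounds $O(KT^2)$ times.

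The conditional second moment of $\zeta_{s+1}$ is at most $15\bar A_s$. So for each deterministic $v$,

$$|\langle v,\tilde S_t\rangle|\lesssim\|v\|_{\bar V_t}.\tag{8}$$

Taking $v=\bar V_t^{-1}x$ gives (a).

For (b), $\|W_t\zeta_{s+1}\|^2\lesssim\eta_s^2\le\varepsilon^2$ for $s<t$. The predictable variation of $W_tN_tW_t$ is therefore $\lesssim\varepsilon^2\|W_t\sum_{s<t}\bar A_sW_t\|\le\varepsilon^2$.

For (c), fix $t$ and $x\in\mathcal X_t$. Unrolling (7) gives

$$(\mathcal Q_tE'_t)(x)=\sum_{s<t}\ell_s\big(a_s\mathcal M_s\langle g_s,\cdot\rangle\big)+\sum_{s<t}\ell_s(\xi_{s+1}),$$

where the $\ell_s$ are deterministic linear functionals. By Lemma A.2(iii) and (iv), $|\ell_s(Z)|\lesssim\|Z\|_s$.

By Lemma A.2(i) and (ii), term $s$ of the first sum equals $\langle v_s,\tilde S_s\rangle$ for a deterministic $v_s$ with $\|v_s\|_{\bar V_s}\lesssim\varepsilon\omega_s$. By (8), that sum is $\lesssim\varepsilon\sum\omega_s\lesssim\varepsilon$ in absolute value.

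The second sum is a martingale with increments $\lesssim\varepsilon^2$. By (6), its predictable variation is $\lesssim\sum\eta_s^2\omega_s\lesssim\varepsilon^2$. Together with (a), this gives $|h'_t(x)|\lesssim\varepsilon$.

Finally, $E'_t=N_t+\sum_{s<t}\mathcal M_sh'_s$ and $\pm\mathcal M_sh'_s\preceq4\max_{\mathcal X_s}|h'_s|\,\bar A_s$. This bounds $\|E'_t\|_{t,\mathrm{op}}$. ∎

### A.3 Controlling the remainder

*Proof of Theorem 3.1.* Work on the event of Lemma A.3, so that $\tilde S_t=S_t$ for $t\le\tau$. Define

$$E_t=V_t-\bar V_t,\qquad E''_t=E_t-E'_t,\qquad b_t=V_t^{-1}(S_t-\theta)-g_t.$$

For $s<\tau$ put $\varphi_s=q_s/p_s-1$. Then

$$E_{s+1}=E_s+\mathbb E_{p_s}[\varphi_s\,xx^\top]+\xi_{s+1}+O_s,\qquad\|O_s\|_F\le3T^{-4},\tag{9}$$

where $O_s$ accounts for the mass outside $\mathcal X_s$. Since $T>\varepsilon^{-2}$, we have $\sum\|O_s\|_F\le\varepsilon$.

We prove by induction on $t$ that

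$$t\le\tau,\qquad\|E''_t\|_t\le\Lambda^{-1},\qquad\varepsilon\|b_t\|_{\bar V_t}\le\Lambda^{-1}.\tag{10}$$

Assume (10) at all times $s<t$. The factors hidden below depend only on this assumption and on Lemmas A.1 to A.3, so they do not grow with $t$.

*Step 1: the policy at times $s<t$.* Let $D=W_sE_sW_s$, and define $D'$ and $D''$ from $E'_s$ and $E''_s$ in the same way. Then $\|D\|\lesssim\Lambda^{-1}$, so $\|D\|\le1/2$. With $\tilde x=W_sx$,

$$\sigma_s^2(x)-\bar\sigma_s^2(x)=-\tilde x^\top D\tilde x+\tilde x^\top D(\mathrm{Id}+D)^{-1}D\tilde x.$$

The mean value theorem for $\log(1+\cdot)$ now gives

$$h_s-h'_s=a_s\langle b_s,\cdot\rangle-\mathcal Q_sE''_s+r_s,\qquad|r_s(x)|\le c_s\big(2\|D\tilde x\|^2+4\|D\|\|\tilde x\|^4\big).\tag{11}$$

Equivalently, $h_s=a_s\langle g_s+b_s,\cdot\rangle-\mathcal Q_sE_s+r_s$. By Lemmas A.1(a), A.2(iii) and A.3(a), $|h_s(x)|\lesssim m_s(x)/\Lambda$ for all $x$. Hence $s<\tau$, and so $t\le\tau$.

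On $\mathcal X_s$ we have $|r_s|\lesssim\varepsilon^2+c_s\tilde x^\top(D'')^2\tilde x$. Now $\varepsilon^2\le\kappa_s\Lambda^{-2}$ by (5), and $\|(D'')^2\|_F\le\Lambda^{-2}$. So (6) gives $|r_s|_s\lesssim\kappa_s\Lambda^{-2}$.

By (11) and Lemma A.2(ii), $|h_s-h'_s|_s\lesssim\kappa_s/\Lambda$. We also have $|h_s-h'_s|\lesssim1/\Lambda$ pointwise on $\mathcal X_s$. Therefore

$$|h_s|_s\lesssim\varepsilon+\kappa_s/\Lambda,\qquad|h_s^2|_s\lesssim\varepsilon^2+\kappa_s\Lambda^{-2}\lesssim\kappa_s\Lambda^{-2}.$$

Since $\varphi_s=e^{h_s}/\mathbb E_{p_s}e^{h_s}-1$ and $|h_s|\le1$ on $\mathcal X_s$, Taylor's theorem yields

$$\varphi_s=h_s-\mathbb E_{p_s}h_s+\psi_s,\qquad|\varphi_s|_s\lesssim\varepsilon+\kappa_s/\Lambda,\qquad|\psi_s|_s\lesssim\kappa_s\Lambda^{-2}.\tag{12}$$

*Step 2: the bias.* We claim that every $u\le t$ with $\|E_u\|_{u,\mathrm{op}}\le1/2$ satisfies

$$\varepsilon\|b_u\|_{\bar V_u}\lesssim\Lambda^{-2}.\tag{13}$$

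We have $V_ub_u=-\theta-E_ug_u$, so $\|b_u\|_{\bar V_u}\le2B+2\|W_uE_ug_u\|$. Also $\|g_u\|^2_{\bar V_u}\le\frac32\|S_u\|^2_{V_u^{-1}}\lesssim\Gamma$.

Expand $E_u$ by (9). The terms $N_u$ and $\sum O_s$ contribute $\lesssim\varepsilon\sqrt\Gamma$ to $\|W_uE_ug_u\|$. For the remaining term, use Cauchy–Schwarz and $\sum_{s<u}\mathbb E_{p_s}xx^\top\preceq2\bar V_u$:

$$\Big\|W_u\sum_{s<u}\mathbb E_{p_s}\big[\varphi_s\langle g_u,x\rangle x\big]\Big\|^2\le2\sum_{s<u}\big|\varphi_s\langle g_u,\cdot\rangle\big|_s^2\lesssim\sum_{s<u}\eta_s^2\Big(\varepsilon^2+\frac{\kappa_s^2}{\Lambda^2}\Big)\lesssim\varepsilon^2\Gamma+\Lambda^{-2}.$$

The middle step uses (12) and $|\langle g_u,x\rangle|\lesssim\bar\sigma_u(x)\le\bar\sigma_s(x)\lesssim\eta_s$ on $\mathcal X_s$. Now (13) follows from (5). By Step 1, it holds for all $u<t$.

*Step 3: the design.* Subtract (7) from (9), and use (11) and (12):

$$E''_{s+1}=(E''_s-\mathcal M_s\mathcal Q_sE''_s)+\mathcal M_s\big(a_s\langle b_s,\cdot\rangle+r_s\big)+\mathbb E_{p_s}[\psi_s\,xx^\top]+O_s.$$

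By Lemma A.2(i), (ii) and (13), the two middle terms have $\|\cdot\|_s$ norm $\lesssim\omega_s\Lambda^{-2}$. Lemmas A.2(iv) and A.1(b) give $\|E''_t\|_t\lesssim\Lambda^{-2}$. Hence $\|E_t\|_{t,\mathrm{op}}\le1/2$, and (13) holds at $u=t$. This proves (10).

*Conclusion.* Step 1 now applies at every time, so $\tau=T$ and every $x_{t+1}$ lies in $\mathcal X_t$. By (5), the regret after $t_0$ is at most

$$\sum_t120L^2/a_t\lesssim\sqrt{\Gamma T}/\varepsilon.$$

The comparison of $V_t$ with $\bar V_t$ is the bound $\|E_t\|_{t,\mathrm{op}}\le1/2$. The confidence bound follows from $\mu_t-f=\langle g_t+b_t,\cdot\rangle$, Lemma A.3(a) and (13). ∎

## B Proof of Theorem 4.1

Notation introduced here is local to this appendix. We write $u\lesssim v$ when $u\le(\log T)^{O(1)}v$, and $c$ for positive absolute constants. Let $\Lambda=(\log T)^{C_0}$, where $C_0$ is a large absolute constant on which the hidden factors do not depend. By the choice of $C$ in the theorem, we may assume that $T$ is large and $d\ge\Lambda^4$.

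We abbreviate $\alpha=\alpha_{1,t}$, $\lambda=\alpha_{2,t}$ and $J=\mu_t+\lambda I_t$. When $p=2$ we assume $\alpha=0$.

### B.1 The instance

Set $h=d^{p/2}/\sqrt T\le1/d$ and

$$\gamma=\frac h{\Lambda^4},\qquad\Delta=\Lambda^3h,\qquad\bar z=\frac h{\sqrt d},\qquad\bar R=\frac{d^p}{\Lambda^3h},\qquad\bar N=\frac d{\Lambda^5h^2},\qquad\kappa(n)=\frac{\Lambda h^2n}d.$$

For each $j\ge0$ with $N_j:=2^j/(\Lambda h)^2\le\bar N$, there are $d$ *groups* of *class* $j$. Put $\kappa_j=\kappa(N_j)$ and $z_j=\kappa_j/\sqrt{N_j}$. Then

$$z_j\le\bar z\le\kappa_0\le\kappa(\bar N)=\Lambda^{-4}.$$

Take orthonormal vectors $e_0$, one $e_i$ for each group $i$, and $e'_1,\dots,e'_d$. The actions are as follows.

| Action | Feature | Prior mean |
|---|---|---|
| idle, in $\lceil T^{4\Lambda+4}\rceil$ copies | $0$ | $0$ |
| target $x^*$ | $\gamma e_0$ | $-\gamma/2$ |
| gauge | $he_0$ | $-\Delta$ |
| probe $(i,s,z)$ | $sN_j^{-1/2}e_i+ze_0$ | $-\Delta-z/\kappa_j$ |
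| toll $l\le d$ | $e'_l$ | $-1$ |

For a probe, $j$ is the class of $i$, $s=\pm1$, and $z\in\{z_j,2z_j,\dots\}\cap(0,\bar z]$.

The probes create the bias. The gauge keeps the variance in direction $e_0$ in step with the probes. The tolls make a large $\lambda$ costly, and the idle actions absorb the rounds with a large $\alpha$.

The true parameter is $\theta=e_0$. So $f(x^*)=\gamma/2$, and every other action has regret at least $\gamma/2$. A probe has regret at least $\Delta$, and a toll has regret at least $1$.

All features have norm at most $1$, and $|\mu_0|,|f|\le1$ because $\bar z/\kappa_0=\Lambda h\sqrt d$. The dimension is $\lesssim d$, so we may take $\Gamma\lesssim d$. Each group has at most $2\sqrt d$ probes, so there are at most $T$ non-idle actions.

**The posterior.** For a group $i$ of class $j$, let $n_i$ be $N_j$ plus the number of its plays. Let $C_i=\sum zs$ and $Z_i=\sum sw$, summed over those plays. Let

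$$H=\sum_t\langle x_t,e_0\rangle^2,\qquad F=\sum_t\langle x_t,e_0\rangle w_t,\qquad Y=\sum_i\frac{C_iZ_i}{n_i}.$$

Let $\vartheta$ and $v$ be the posterior mean and variance of the coefficient of $e_0$. Solving the normal equations gives

$$\frac1v=1+H-\sum_i\frac{C_i^2}{n_i}\in[1,1+H],\qquad\vartheta=v\Big(\frac1v-1+F-Y\Big).\tag{14}$$

For a probe,

$$\mu_t=-\Delta-\frac z{\kappa_j}+z\vartheta+s\,\frac{Z_i+C_i(1-\vartheta)}{n_i},\qquad\sigma_t^2=\frac1{n_i}+v\Big(z-\frac{sC_i}{n_i}\Big)^2.\tag{15}$$

Define the *level* $n=\min\{1/(h^2v),\min_in_i\}$. It starts at $N_0$ and never decreases. Since $|C_i|/n_i\le\bar z$, a probe has variance between $1/n_i$ and $1/n_i+4/(dn)$. Every action other than a toll has variance at most $2/n$.

Each class-$0$ group has been played at least $n-N_0$ times. Hence $R_t\le\bar R$ implies $n\le N_0+\bar R/(\Delta d)\le\bar N$.

### B.2 A high-probability event

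With probability at least $1-1/T$, all of the following hold at all times.

**(E1)** If $\lambda<\infty$ and $x_{t+1}$ is not idle, then $J(x_{t+1})\ge\alpha$ and $(1+1/\Lambda)J(x_{t+1})\ge\max J\ge0$.

This is immediate when $\alpha=0$. Otherwise, except with total probability $T^{-2}$, every non-idle action played had probability at least $T^{-4}$. Comparing it with a maximizer gives $\max J-J(x_{t+1})\le4\alpha\log T$. Comparing it with the idle actions gives $J(x_{t+1})\ge4\Lambda\alpha\log T$.

**(E2)** Each martingale used below satisfies $|M_t|\lesssim(\sum_{u\le t}b_u^2)^{1/2}+T^{-10}$, where the $b_u$ are predictable sub-Gaussian scales of its increments and $\sum b_u^2\le T^{10}$. In particular, $|Z_i|\lesssim\sqrt{n_i}$, and tolls have $|\mu_t|\lesssim1$. Also $|F|\le\frac18+12H\log T$.

These follow from Ville's inequality for $\exp(\pm\eta M_t-\frac{\eta^2}2\sum b_u^2)$, using a geometric grid of $O(\log T)$ values of $\eta$. For $F$, take $\eta=24\log T$. We use $\lesssim d$ martingales, and the term $T^{-10}$ is always negligible.

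**(E3)** For each class $j$, there are at least $dN_j/20$ pairs $(i,m)$, with $i$ in class $j$ and $0\le m<N_j$, such that $|Z_i|\ge\sqrt{N_j}$ after $m$ plays of group $i$.

Indexed by the number of plays, and extended beyond the last play, the $Z_i$ are independent standard Gaussian random walks. Each $m\ge N_j/2$ qualifies with probability at least $0.15$. Hoeffding's inequality over the $d$ groups gives the claim.

We work on this event from now on.

### B.3 The target is not played

Call a time $t$ *good* if $x^*$ has not been played, $R_t\le\bar R$, and

$$-\Lambda^2\le\vartheta\le\tfrac14,\qquad|C_i|\le\Lambda\kappa(n)\sqrt n\quad\text{for all }i.$$

Time $0$ is good.

**Lemma B.1.** *There is $\delta\lesssim1/\Lambda$ such that at every good time $t$:*

*(a) $x_{t+1}\ne x^*$.*

*(b) If $x_{t+1}$ is the gauge, then $1/(h^2v)\le(1+\delta)n$.*

*(c) If $x_{t+1}$ is a probe of group $i$ and class $j$, then $n_i\le(1+\delta)n$, $\lambda\lesssim d/(\Lambda^3h)$ and $\kappa_j\alpha\le\bar z$.*

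*Proof.* Some toll has been played at most $\bar R/d$ times. Its variance is at least $d/(2\bar R)\ge\Lambda/(2N_0)$. If $\lambda=\infty$, a toll is therefore played. Assume $\lambda<\infty$.

(a) We have $J(x^*)\le-\gamma/4+\lambda\gamma^2v$. If $x^*$ is played, (E1) gives $J(x^*)\ge0$, so $\lambda h^2v\ge h^2/(4\gamma)=\Lambda\Delta/4$. Then

$$J(\text{gauge})\ge-2\Delta+\lambda h^2v/2\ge\lambda h^2v/4>2J(x^*),$$

which contradicts (E1).

(b, c) Since $\kappa(n)\le\Lambda^{-4}$, the term with factor $s$ in the mean (15) has size $\lesssim n_i^{-1/2}\le\Lambda h$. Also $z_j/\kappa_j\le\Lambda h$ and $h|\vartheta|\le\Delta/\Lambda$. So for some $\delta'$ with $1/\Lambda\le\delta'\lesssim1/\Lambda$:

- the gauge and all probes have posterior mean at most $-(1-\delta')\Delta$;
- the gauge and the probes with $z=z_j$ have posterior mean at least $-(1+\delta')\Delta$.

One action of the second kind has variance at least $1/n$. Let $u$ be the variance of the gauge or probe that is played. By (E1), $\Delta\le2\lambda u$ and

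$$(1+1/\Lambda)\big(\lambda u-(1-\delta')\Delta\big)\ge(1-\delta')\lambda/n-(1+\delta')\Delta.$$

Hence $(1+5\delta')u\ge(1-\delta')/n$. This proves (b) and the bound on $n_i$.

Comparing with the toll above, (E1) gives $\lambda d/(4\bar R)-4\lambda/N_0\lesssim1$. So $\lambda\lesssim\bar R/d\le d/(\Lambda^3h)$.

Finally, $\alpha\le J(x_{t+1})\le2\lambda/n$ and $\kappa_j\le2\kappa(n)$. For $p=3/2$ this gives

$$\kappa_j\alpha\lesssim\Lambda h^2\bar R/d^2=\bar z/\Lambda^2.$$

For $p=2$ we have $\alpha=0$. ∎

The next lemma shows that the response of a probe to past noise has essentially the same size at every temperature that can occur.

**Lemma B.2.** *Let $t$ be good, and let group $i$ of class $j$ satisfy the three inequalities of Lemma B.1(c). Let $\mathbb E$ denote expectation given the past, the temperatures, and the event that $x_{t+1}=(i,s,z)$ for some $s,z$. Then:*

*(a) $|\mathbb E[zs]|\lesssim\kappa(n)/\sqrt n$.*

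*(b) $-Z_i\,\mathbb E[zs]\lesssim\kappa(n)/\Lambda$.*

*(c) If $n_i\le2N_j$ and $|Z_i|\ge\sqrt{N_j}$, then $Z_i\,\mathbb E[zs]\ge c\kappa_j$.*

*Proof.* From $\kappa(n)\le\Lambda^{-4}$, $\kappa(n)v\le\Lambda/d$ and $\lambda\bar z\lesssim\sqrt d/\Lambda^3$ we get

$$\kappa(n)\big(1+|\vartheta|+\lambda v\bar z\big)\lesssim\Lambda^{-2}.\tag{16}$$

By (15), $\partial J/\partial z=-1/\kappa_j+\vartheta+O(\lambda v\bar z)$, which lies in $[-2/\kappa_j,-1/(2\kappa_j)]$.

Given $s$, the law of $z/z_j$ therefore lies, in likelihood ratio order, between two truncated geometric laws with rates of order $z_j/(\kappa_j\alpha)$. A geometric law with rate $r$ truncated to $\{1,\dots,m\}$ has mean of order $\min\{m,1+1/r\}$. Since $z_j$ and $\kappa_j\alpha$ are both at most $\bar z$, we obtain, up to absolute constants,

$$\mathbb E[z]\asymp z_j+\kappa_j\alpha=\kappa_j\big(N_j^{-1/2}+\alpha\big).\tag{17}$$

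For $\alpha=0$ we have $z=z_j$, so (17) still holds.

Comparing the two signs in (15) gives

$$\mathbb E[s\mid z]=\tanh\frac{Z_i+e(z)}{\alpha n_i},\qquad|e(z)|\le|C_i|\big(1+|\vartheta|+2\lambda v\bar z\big)\lesssim\frac{\sqrt n}\Lambda,$$

where the last step uses (16). For $\alpha=0$, read $\tanh$ as the sign function, with any value in $[-1,1]$ at a tie.

(a) We have $|\mathbb E[s\mid z]|\lesssim\min\{1,1/(\alpha\sqrt n)\}$. By (17) and $N_j\le2n$,

$$|\mathbb E[zs]|\lesssim z_j+\kappa_j/\sqrt n\lesssim\kappa(n)/\sqrt n.$$

(b) If $|Z_i|>\max_z|e(z)|$, then $Z_i\mathbb E[zs]\ge0$. Otherwise $|Z_i|\lesssim\sqrt n/\Lambda$, and (a) applies.

(c) Here $n\le2N_j$, so $|e(z)|\le\sqrt{N_j}/2$. Thus $\mathbb E[s\mid z]$ has the sign of $Z_i$ and size at least $c\min\{1,1/(\alpha\sqrt{N_j})\}$. Multiply by (17) and by $|Z_i|\ge\sqrt{N_j}$. ∎

**Lemma B.3.** *If all times before $t$ are good and $R_t\le\bar R$, then $t$ is good.*

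*Proof.* By Lemma B.1, $x^*$ has not been played. Let $n$ be the level at time $t$. Earlier levels are at most $n$, and the bounds in Lemma B.2(a, b) increase with the level, so we may use them with $n$.

Every group that has been played satisfies $n\le n_i\le(1+\delta)n+1$. In particular, there have been $\lesssim dn$ probe plays. After $m$ plays of the gauge we have $1/v\ge h^2m$, so the gauge has been played at most $2n$ times. Hence

$$H\lesssim h^2n+\bar z^2dn\lesssim h^2n.$$

In each round, reveal first the group, then $(s,z)$, and then $w$. Split $C_i$ into conditional means and a martingale. Lemma B.2(a), (E2) and $\bar z\le\kappa_0$ give

$$|C_i|\lesssim\kappa(n)\sqrt n+\bar z\sqrt n\lesssim\kappa(n)\sqrt n.$$

This implies the required bound on $C_i$. With $Q=\sum_iC_iZ_i$, it also gives

$$|Y|\lesssim d\kappa(n)=\Lambda h^2n,\qquad|Y-Q/n|\lesssim d\kappa(n)/\Lambda.\tag{18}$$

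Since $v\le\min\{1,1/(h^2n)\}$, (14) yields $|\vartheta|\lesssim\Lambda$. So $\vartheta\ge-\Lambda^2$.

It remains to show $\vartheta\le1/4$. By (14) and (E2),

$$\vartheta\le v\big(\tfrac18+(1+12\log T)H-Y\big).\tag{19}$$

If $n<2N_0$, then $H+|Y|\lesssim\Lambda h^2N_0=1/\Lambda$, and we are done.

Otherwise choose $j$ with $2N_j\le n<4N_j$. A play of $(i,s,z)$ changes $Q$ by

$$Z_i\,\mathbb E[zs]+Z_i\big(zs-\mathbb E[zs]\big)+(sC_i+z)w.$$

The last two terms are martingale increments with scales $\lesssim\Lambda\kappa(n)\sqrt n$. By (E2), their total has size

$$\lesssim\Lambda\kappa(n)n\sqrt d\le\kappa(n)dn/\Lambda.$$

By Lemma B.2(b), the negative parts of the first term also total $\lesssim\kappa(n)dn/\Lambda$.

Each class-$j$ group has been played at least $N_j$ times. By (E3), at least $dN_j/20$ plays met the hypothesis of Lemma B.2(c). Together they contribute at least $c\kappa(n)dn$, with $c$ absolute.

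For large $\Lambda$ we conclude that $Q\ge c\kappa(n)dn$, with a smaller $c$. By (18),

$$Y\ge c\Lambda h^2n\ge(1+12\log T)H.$$

Then (19) gives $\vartheta\le1/8$. ∎

*Proof of Theorem 4.1.* On the event of Section B.2, either $R_T>\bar R$, or every time is good by Lemma B.3. In the second case $x^*$ is never played, so $R_T\ge\gamma T/2$. Therefore

$$R_T\ge\min\{\bar R,\ \gamma T/2\}=\frac{d^{p/2}\sqrt T}{2\Lambda^4}.\qquad∎$$
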